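# Limits of Overlap-Constrained Client Scheduling in Resource-Aware Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resource-aware hierarchical federated learning (RawHFL) selects $Z$ of the $U$ clients of a cell in every edge round, and consecutive selections may share at most $\Psi=\rho Z$ clients. Its scheduler is myopic: it maximizes the utility of the current round. We determine how far this can be improved, in the worst case over nonnegative utilities of unrestricted range. When all utilities are known, the whole horizon is a minimum-cost flow problem. For arbitrary channels, the myopic scheduler guarantees exactly the fraction $\rho$ of this optimum, and no deterministic causal scheduler guarantees more. One random bit, independent of the channels, raises the guarantee to $(1+\rho)/2$, which is the exact limit for causal schedulers. When $U\ge 3Z$ and the channels are i.i.d. over rounds, the myopic guarantee is exactly $(1+\rho)/2$. It becomes $(1+\sqrt\rho)/2+O(Z^{-1/2})$ if the clients are also independent. We further determine, up to absolute constants, the loss that remains with a perfect $W$-round forecast of arbitrary channels.

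## I. Introduction

A base station usually has fewer resource blocks than clients, so wireless federated learning needs a rule for choosing who trains. A client with a good channel uploads quickly and cheaply, which leaves it more time and energy for local stochastic gradient descent (SGD) steps. Always choosing such clients, however, exposes the model to few datasets.

Pervej and Molisch [1] balance these concerns in RawHFL, which they designed for video caching networks. Guided by a convergence bound, they maximize the number of local steps, discounted by energy, while limiting the overlap between consecutive selections. They optimize one round at a time because future channels are unknown [1, Remark 5]. They solve each round approximately because they regard it as NP-hard [1, Remark 6].

The overlap limit couples the rounds: a client selected now may be unavailable when its channel improves. This paper quantifies the resulting loss and the part of it that no causal scheduler can avoid.

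### A. State-of-the-Art

The closest literature treats $\Psi=0$, where a selected item is blocked outright. Basu *et al.* [2] analyzed greedy selection with fixed mean rewards, and Papadigenopoulos and Caramanis [3] added matroid constraints. Building on Dickerson *et al.* [4], Basu *et al.* [5] obtained the optimal ratio for i.i.d. contexts with one selection per round. It equals $2/3$ when blocking lasts one round. In these models each item's availability depends only on its own history. For $\Psi>0$, the clients instead compete for a shared budget of repeats.

Bredereck *et al.* [6] studied sequences of committees that must differ from stage to stage. They proved that meeting a score threshold in every stage is NP-hard. Bampis *et al.* [7] studied online multistage selection with a bonus for similar consecutive sets. To our knowledge, no earlier work gives performance ratios as functions of the overlap limit.

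We reuse several known ideas. Complementing alternate stages appears, for $U=2Z$ and $\Psi=0$, in a reduction in [6]. Flow formulations of offline caching are classical [8], and matching methods solve a related feasibility problem without overlap [9]. Choosing between two interleaved algorithms with one bit comes from interval scheduling [10]. Averaging over shifted planning windows comes from [11], and fixing the probability of accepting a proposal comes from [4], [5].

### B. Our Contributions

- We show that, given the clients' individual utilities, one round is solved by sorting and the entire horizon by one minimum-cost flow.
- We find the exact deterministic and randomized limits of causal scheduling on arbitrary channels, for all feasible $U,Z,\Psi$.
- We determine the value of forecasts up to absolute constants in $U,Z,\Psi$ and $W$.
- We find the myopic guarantee for i.i.d. channels when $U\ge3Z$. For large $Z$, independence across clients replaces $\rho$ by $\sqrt\rho$. In both cases, an explicit causal scheduler realizes the corresponding improvement on a worst-case channel law.
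- We extend the guarantee $2/3$ of [5] to positive overlap, for known channel laws and $U/Z\to\infty$, to within $0.024$ of the best possible.

**Table I. Worst-case fraction of the optimum, for nonnegative utilities of unrestricted range**

| Channels | Myopic scheduler | Best causal scheduler |
|---|---|---|
| Arbitrary | $\rho$ | $\frac{1+\rho}{2}$ |
| I.i.d. over rounds, $U\ge3Z$ | $\frac{1+\rho}{2}$ | in $\left[\frac{2+\rho}{3},\frac{2+2\rho}{3+\rho}\right]$ (known law, even horizon, $U/Z\to\infty$) |
| Also independent across clients | $\frac{1+\sqrt\rho}{2}+O(Z^{-1/2})$ | not determined |

Section II gives the model. Sections III and IV treat arbitrary and random channels, Section V discusses the results, and Section VI concludes. Detailed proofs are in the appendices.

## II. System Model

### A. Network Model and Client Values

The problem in [1, Sec. IV] separates over cells. We therefore consider one cell with client set $\mathcal U$ of size $U$, and number the edge rounds $t=1,\dots,T$.

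Constraints $C_4$–$C_8$ of [1] concern one client at a time. They limit its local steps $l\in\{1,\dots,\mathrm L\}$, CPU frequency, transmit power, delay and energy. The *value* $v_t(u)$ is the largest utility $\theta l-(1-\theta)\cdot\text{energy}$ that client $u$ can attain under them in round $t$. Here $\theta\in[0,1]$ is the weight used in [1].

Values are easy to compute. With $l$ steps and upload time $\tau$, the least energy is

$$\frac{\zeta(l\chi)^3}{2(t_{\rm th}-\tau)^2}+\frac{\tau}{g}\left(2^{s/(\omega\tau)}-1\right).$$

Here $\chi$ is the number of cycles per step, $\zeta/2$ the chip capacitance, $t_{\rm th}$ the deadline, $g$ the signal-to-noise ratio per unit power, $s$ the payload and $\omega$ the bandwidth. The expression is convex in $\tau$, and the frequency and power limits confine $\tau$ to an interval.

A *cohort* is a set of exactly $Z$ clients. Two cohorts are *compatible* if they share at most $\Psi$ clients. Constraints $C_1$–$C_3$ ask for a *schedule*: a sequence of cohorts $S_1,\dots,S_T$ in which consecutive cohorts are compatible. (The index ranges printed in $C_3$ omit some consecutive pairs. We impose its inequality on all of them.) The goal is to maximize $\sum_t v_t(S_t)$, where $v(S)=\sum_{u\in S}v(u)$.

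For $\theta=1$, this total is the number of local steps. Up to normalization, it is the cell's contribution to $\sum_k\Omega^k$ in the notation of [1].

We take $0\le\Psi<Z$ and $U\ge2Z-\Psi$, the latter being necessary for compatible cohorts to exist. We write

$$\rho=\Psi/Z,\qquad m=Z-\Psi,\qquad \Delta=U-2m\ge\Psi,$$

and let $\operatorname{top}_j(v)$ be the sum of the $j$ largest entries of $v$.

### B. Schedulers and Benchmark

Let OPT be the largest total value of a schedule, and let ALG be the total earned by a given scheduler. A scheduler has *forecast* $W$ if $S_t$ depends only on $T$, on $v_1,\dots,v_{t+W}$ and on its own random bits. It is *causal* if $W=0$.

The *myopic scheduler* selects a most valuable cohort compatible with the previous one, the first choice being unconstrained. It solves the per-round problem of [1] exactly, and we denote its total by MY.

All ratios are stated under the following assumptions.

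**Assumption 1.** Values are nonnegative. A client that cannot finish one step has value zero, and selecting it leaves its resource block unused.

**Assumption 2.** The values do not depend on the scheduler's random bits.

Let $\gamma(W)$ be the supremum of the numbers $\gamma$ for which some scheduler with forecast $W$ satisfies $\mathbb E[\mathrm{ALG}]\ge\gamma\,\mathrm{OPT}$ for every horizon and value sequence. By averaging, $\gamma(W)\le\gamma$ follows once some random sequence forces $\mathbb E[\mathrm{ALG}]\le\gamma\,\mathbb E[\mathrm{OPT}]$ on every deterministic scheduler.

**Remark 1.** Our examples can be realized in the model of [1] with $\theta=1$ and every client eligible. Take budgets that permit $\mathrm L$ steps on a good enough channel. If $l+1$ steps are feasible at some gain, then $l$ steps leave slack in time and energy, so they remain feasible at a smaller gain. Hence every value in $\{1,\dots,\mathrm L\}$ occurs on an interval of gains. The map $v\mapsto1+\lambda v$ turns finitely many rational values into positive integers for suitable $\lambda$, and preserves ratios as $\lambda\to\infty$.

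### C. Overlap Constraint: Preliminaries

Define the *excess* of a set by $\operatorname{ex}(A)=(|A|-\Psi)_+$. If $|S\cap S'|\le\Psi$, then every set $A$ satisfies

$$|A\cap S|+|A\cap S'|\le|A|+\Psi, \tag{1}$$

$$\operatorname{ex}(A\cap S)+\operatorname{ex}(A\cap S')\le\operatorname{ex}(A). \tag{2}$$

Inequality (1) is inclusion–exclusion. Inequality (2) follows from (1) if both terms on its left are positive, and from monotonicity otherwise.

For $|S|\le Z$, the sets $Y$ with $|Y|\le Z$ and $|Y\cap S|\le\Psi$ form a truncated partition matroid. Its bases have size $Z$, and its rank function is

$$r_S(A)=\min\{Z,\ |A|-\operatorname{ex}(A\cap S)\}.$$

The greedy algorithm finds a most valuable base of any matroid [12]. For $v\ge0$, such a base attains the rank of every level set of $v$, so

$$\max_Y v(Y)=\int_0^\infty r_S(\{u:v(u)>y\})\,dy. \tag{3}$$

In particular, one myopic step requires only sorting and one scan.

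## III. Arbitrary Channels: Performance Limits

### A. Scheduling With Known Channels

**Theorem 1.** *Given the values, an optimal schedule is obtained from one minimum-cost flow problem with $O(UT)$ nodes and arcs.*

*Proof.* Put $C_t=S_t$ for odd $t$ and $C_t=\mathcal U\setminus S_t$ for even $t$. The required size $z_t$ of $C_t$ is $Z$ or $U-Z$, respectively. Compatibility becomes

$$|C_t\setminus C_{t+1}|\le d_t,\qquad d_t=\begin{cases}\Psi,&t\text{ odd},\\ \Psi+U-2Z,&t\text{ even}.\end{cases}$$

Up to a constant, the objective is to minimize $\sum_t(-1)^tv_t(C_t)$.

For $0\le t\le T$, create nodes $a_t$, $b_t$ and $(u,t)$ for $u\in\mathcal U$. Add *main arcs* $(u,t-1)\to(u,t)$ of capacity one and cost $(-1)^tv_t(u)$. Add zero-cost arcs $(u,t)\to a_t$, $a_t\to b_t$ and $b_t\to(u,t)$. These are uncapacitated, except that $a_t\to b_t$ has capacity $d_t$ for $1\le t<T$. Give $b_t$ the supply $z_{t+1}-z_t$, where $z_0=z_{T+1}=0$.

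In an integral flow, let $C_t$ be the clients whose main arc of round $t$ is used. Conservation gives $|C_t|=z_t$. Each client in $C_t\setminus C_{t+1}$ sends a unit through $a_t\to b_t$, so there are at most $d_t$ of them. Conversely, a schedule gives a flow by routing departures through $a_t$ and arrivals from $b_t$. Supplies and capacities are integers, so an integral optimal flow exists. ∎

**Remark 2.** Theorem 1 allows negative values. It also allows ineligible clients to be forbidden, by fixing the flow on their main arcs.

### B. Causal Scheduling

**Theorem 2.** *For all feasible $U,Z,\Psi$:*

*(a) $\mathrm{MY}\ge\rho\,\mathrm{OPT}$, and no deterministic causal scheduler guarantees a larger fraction.*

*(b) $\gamma(0)=(1+\rho)/2$, and Algorithm 1 attains this ratio.*

> **Algorithm 1: One-Bit Scheduler**
>
> Draw one fair bit. Fix cohorts $P_0,P_0'$ with $|P_0\cap P_0'|=\Psi$. In each round $t$:
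>
> 1. Let $I\subset J$ be the $\Psi$ and the $2Z-\Psi$ most valuable clients.
> 2. Use Lemma 1 in Appendix A to find cohorts $P_t,P_t'$ with intersection $I$ and union $J$ that are compatible with $P_{t-1},P_{t-1}'$, respectively.
> 3. Select $P_t$ if the bit is zero and $P_t'$ otherwise.

*Sketch of Proof.* Against a deterministic scheduler, the channel favors the cohort just used. Against a randomized one, a good round is occasionally followed by a far better round for the same clients. Algorithm 1 earns in expectation

$$\tfrac12\big(\operatorname{top}_\Psi(v_t)+\operatorname{top}_{2Z-\Psi}(v_t)\big) \tag{4}$$

in every round. The main task is to show that its second step is always possible. See Appendix A. ∎

**Remark 3.** If the channel stayed frozen at $v_t$, no two consecutive rounds could average more than (4). Thus Algorithm 1 earns the frozen-channel optimum in every round, however fast the channel changes.

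### C. Scheduling With Forecasts

**Theorem 3.** *Let $\phi=\min\{1,\ U/(\Delta(W+1))\}$, with $\phi=1$ if $\Delta=0$. For all feasible $U,Z,\Psi$ and all $W\ge0$,*

$$\frac{(1-\rho)\phi}{112}\le1-\gamma(W)\le6(1-\rho)\phi.$$

*Sketch of Proof.* In two rounds, a schedule can replace up to $\Delta$ members of a cohort and no more. The scheduler optimizes randomly shifted windows and spends $O(U/\Delta)$ rounds moving between their plans. The lower bounds force an initial guess that is costly to repair at every time inside the forecast window. See Appendix B. ∎

**Remark 4.** Forecasts remove most of the loss only when they extend well beyond $U/\Delta$ rounds. For $U=2Z$ and $\Psi=0$, no finite forecast improves on the ratio $1/2$.

## IV. Random Channels: Performance Limits

We now use the following assumptions. Different clients may have different distributions.

**Assumption 3.** The vectors $v_1,\dots,v_T$ are i.i.d. with finite mean.

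**Assumption 4.** The entries of each $v_t$ are mutually independent.

### A. Myopic Scheduling

**Theorem 4.** *(a) Under Assumption 3, $\mathbb E[\mathrm{MY}]\ge\frac{1+\rho}{2}\,\mathbb E[\mathrm{OPT}]$.*

*(b) Under Assumptions 3 and 4,*

$$\mathbb E[\mathrm{MY}]\ge\Big(1-\frac3{\sqrt Z}\Big)\frac{1+\sqrt\rho}{2}\,\mathbb E[\mathrm{OPT}].$$

*(c) Let $U\ge3Z$ and $\delta>0$. There are a law satisfying Assumption 3 and a deterministic causal scheduler with $\mathbb E[\mathrm{MY}]/\mathbb E[\mathrm{ALG}]\le\frac{1+\rho}{2}+\delta$ for every even $T$. The same holds under Assumptions 3 and 4 with the bound $\big(1+\frac1{\sqrt Z}\big)\frac{1+\sqrt\rho}{2}+\delta$.*

*Sketch of Proof.* We pair consecutive rounds and use (3) to reduce to zero–one values. Inequality (2) then gives (a). For (b), a client that is good with probability $p$ is good twice in a row with probability $p^2$. Large myopic losses therefore force conflicts on the optimum as well, and a quadratic inequality balances the two. See Appendix C. ∎

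**Remark 5.** The square root has a simple origin. Suppose that $Z$ clients are always slightly better than the rest, and each is excellent with probability $\sqrt\rho$. Consecutive sets of excellent clients overlap in about $\Psi$ members, so nearly all of them can be served. The myopic scheduler selects all $Z$ clients in one round and can keep only $\Psi$ in the next.

### B. Scheduling With Known Statistics

**Theorem 5.** *Let $U\ge3Z$ and let Assumption 3 hold. For even $T$, some randomized causal scheduler that knows the law of $v_t$ achieves*

$$\mathbb E[\mathrm{ALG}]\ge\Big(1-\frac{2Z}{U}\Big)\frac{2+\rho}{3}\,\mathbb E[\mathrm{OPT}].$$

*No such scheduler guarantees more than $(2+2\rho)/(3+\rho)$ for all laws and even horizons.*

*Sketch of Proof.* The scheduler samples a proposal from the optimum's behavior given the current values. It keeps the best $\Psi$ proposed clients always, and each of the others with probability exactly $2/3$. An invariant on the expected excess shows that this remains possible in every round. See Appendix D. ∎

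**Remark 6.** As $U/Z\to\infty$, the bounds agree at $\rho=0$ and differ by $\rho(1-\rho)/(9+3\rho)<0.024$ in general. We have not closed this gap, and we do not claim that this scheduler is computationally efficient.

## V. Discussions

Consider the sizes $U=12$ and $Z=4$ from the simulations in [1], and take $\Psi=1$. On i.i.d. channels, no scheduler can raise the expected myopic total by more than a factor $1.6$, even with full knowledge of the future. A causal scheduler approaches this factor on suitable channels as $\mathrm L$ grows.

Dependence over time permits larger losses. With values $1$ and $\mathrm L=50$, the sequence in Appendix A holds the myopic scheduler to $26.5\%$ of the optimum in the long run. Algorithm 1 earns at least $62.5\%$ in expectation.

The square-root law is a statement about large cohorts. At $Z=4$, the applicable guarantee is Theorem 4(a).

All results concern the scheduling objective of [1], and none relies on its convergence bound. They do not by themselves imply better test accuracy, because unequal numbers of local steps can bias the learned model [13].

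## VI. Conclusion

The scheduling problem of RawHFL is computationally easy once the client values are known. For unknown arbitrary channels and nonnegative values of unrestricted range, the myopic guarantee $\rho$ can be raised to $(1+\rho)/2$ and no further without forecasts. For i.i.d. channels and $U\ge3Z$, the largest possible gain over myopic scheduling is $2/(1+\rho)$. With independent clients and fixed $\rho$, it tends to $2/(1+\sqrt\rho)$ as $Z$ grows. The exact constant in Theorem 5 and the exact finite-$Z$ ratio for independent clients remain open.

## Appendix A: Proof of Theorem 2

**Lemma 1.** *Let $P,P'$ be cohorts with $|P\cap P'|=\Psi$. Let $I\subset J$ have sizes $\Psi$ and $2Z-\Psi$. There are cohorts $Q,Q'$, compatible with $P,P'$ respectively, such that $Q\cap Q'=I$ and $Q\cup Q'=J$.*

*Proof.* We must split the $2m$ clients of $J\setminus I$ evenly between $Q$ and $Q'$. Suppose that $n_1$ of them lie only in $P$, $n_2$ only in $P'$, and $n_{12}$ in both. Note that $n_1,n_2\le m$.

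Give the first group to $Q'$ and the second to $Q$. This creates no overlap. Then $Q$ and $Q'$ can accept, respectively,

$$\min\{m-n_2,\ \Psi-|I\cap P|\}\quad\text{and}\quad\min\{m-n_1,\ \Psi-|I\cap P'|\}$$

clients of the third group. These nonnegative numbers sum to at least $n_{12}$, because each of the four possible sums does:

- $2m-n_1-n_2\ge n_{12}$, since $|J\setminus I|=2m$.
- $Z-n_2-|I\cap P'|\ge n_{12}$, since $|P'|=Z$.
- $Z-n_1-|I\cap P|\ge n_{12}$, since $|P|=Z$.
- $2\Psi-|I\cap P|-|I\cap P'|\ge\Psi-|I\cap P\cap P'|\ge n_{12}$.

Distribute the third group accordingly. The remaining clients lie outside $P\cup P'$ and fill the remaining places. ∎

**Part (a).** The best $\Psi$ clients always extend to a cohort compatible with the previous one. Hence the myopic scheduler earns at least $\operatorname{top}_\Psi(v_t)\ge\rho\operatorname{top}_Z(v_t)$ in each round.

For any deterministic causal scheduler, set $v_1=0$ and $v_t=\mathbf 1_{S_{t-1}}$ for $t\ge2$. This sequence can be computed in advance. The scheduler earns at most $(T-1)\Psi$, whereas the schedule $(S_2,S_1,S_2,S_3,\dots,S_{T-1})$ earns $(T-1)Z$.

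**Part (b).** By Lemma 1, Algorithm 1 is well defined. Since $v_t(P_t)+v_t(P_t')=v_t(I)+v_t(J)$, it earns (4), which is at least $\frac{1+\rho}{2}\operatorname{top}_Z(v_t)$.

Conversely, fix a cohort $A$ and take $T=2$. Let $v_1=\mathbf 1_A$. Let $v_2=\mathbf 1_A/\pi$ with probability $\pi$, and $v_2=0$ otherwise. By (1), a deterministic causal scheduler earns in expectation at most

$$|S_1\cap A|+(Z+\Psi-|S_1\cap A|)=Z+\Psi.$$

Selecting $A$ in the better round shows that $\mathbb E[\mathrm{OPT}]\ge(2-\pi)Z$. Let $\pi\to0$. ∎

## Appendix B: Proof of Theorem 3

The following fact underlies the known diameter of generalized Kneser graphs [14]. We include a proof.

**Lemma 2.** *Cohorts $S,S'$ are compatible with a common cohort if and only if $|S\setminus S'|\le\Delta$.*

*Proof.* If $Q$ is compatible with both, then

$$|S\setminus S'|\le|S\cap Q|+U-|Q\cup S'|\le\Psi+U-(2Z-\Psi)=\Delta.$$

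Conversely, let $k=|S\setminus S'|\le\Delta$ and $i=\min\{k,\Psi\}$. Take $i$ clients from each of $S\setminus S'$ and $S'\setminus S$, take $\Psi-i$ from $S\cap S'$, and take all clients outside $S\cup S'$. This set meets each of $S,S'$ in $\Psi$ clients. Its size is $U-m\ge Z$ if $k\le\Psi$, and $Z+\Delta-k\ge Z$ otherwise. Any $Z$ of its members form the required cohort. ∎

### A. Upper Bound on the Loss

If $\phi\ge1/12$, Theorem 2 suffices. Assume therefore that $\Delta>0$ and $W+1>12U/\Delta$.

Cut time into periods of $W+1$ rounds with a uniformly random offset, padding both ends with zero-value rounds. The first $j$ rounds of each period are *transit rounds*. At the start of a period, compute an optimal schedule for its other rounds alone. On those rounds it earns at least as much as a fixed globally optimal schedule. It remains to join the last selected cohort $P$ to the first planned cohort $N$.

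If $m\le Z/2$, take $j=1$. Select a cohort containing $m$ clients outside $P$, $m$ clients outside $N$, and the best $Z-2m$ clients. It is compatible with $P$ and $N$ and earns at least $(1-2m/Z)\operatorname{top}_Z(v_t)$. Each round is a transit round with probability $1/(W+1)$, so the relative loss is at most $2(1-\rho)/(W+1)\le2(1-\rho)\phi$.

If $m>Z/2$, take $j=2\lceil Z/\Delta\rceil-1\le3U/\Delta$. By Lemma 2, we reach $N$ by replacing at most $\Delta$ clients every two rounds. The relative loss is at most $j/(W+1)\le3\phi\le6(1-\rho)\phi$.

### B. Lower Bound on the Loss

**Case 1: $2\Delta>m$.** Here $U/\Delta<5$. Fix cohorts $O,O'$ with $|O\cap O'|=\Psi$. Let $(O_t)$ be one of the two schedules alternating between them, chosen by a fair coin. Set $T=W+2$ and

$$v_1=\tfrac12(\mathbf 1_O+\mathbf 1_{O'}),\qquad v_t=\mathbf 1_O+\mathbf 1_{O'}\ \ (1<t<T),\qquad v_T=\mathbf 1_{O_T}.$$

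The cohort $S_1$ is independent of the coin, so $\mathbb E\,v_1(S_1)=\mathbb E|S_1\cap O_2|$. By (1),

$$\mathbb E[\mathrm{ALG}]=\sum_{t=2}^T\mathbb E\big[|S_{t-1}\cap O_t|+|S_t\cap O_t|\big]\le(W+1)(Z+\Psi).$$

The schedule $(O_t)$ earns $(W+1)(Z+\Psi)+m/2$. The relative loss is therefore at least $m/(4Z(W+1))\ge(1-\rho)\phi/20$.

**Case 2: $0<2\Delta\le m$.** Let $h=\lfloor m/(2\Delta)\rfloor$ and $r=h\Delta\in[m/4,m/2]$. Choose disjoint sets $C,J,X_0,X_1$ of sizes $Z-2r,\,2r,\,r,\,r$. They fit because $Z+2r\le U$. Let $H$ be a uniformly random half of $J$, and write $X_j=X_{j\bmod2}$.

There are $n=\lfloor W/(2h)\rfloor+2$ *stages*, with stage $j$ at round $1+2h(j-1)$. All other rounds have value zero. Put $N_j=C\cup X_j$ for $j<n$, and $N_n=C\cup X_n\cup H$. In stage $j$, the value is $2$ on $N_j$, $1$ on $J\setminus N_j$, and $0$ elsewhere.

The cohort $C\cup X_j\cup H$ is optimal in stage $j$. By Lemma 2, these cohorts lie on one schedule. If the scheduler selects $Q_j$ in stage $j$, then

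$$\mathrm{OPT}-\mathrm{ALG}=\sum_{j=1}^n\Big(|N_j\setminus Q_j|+|Q_j\setminus(N_j\cup J)|\Big). \tag{5}$$

Lemma 2 also gives $|Q_j\setminus Q_{j-1}|\le r$. At least $r-|X_j\setminus Q_j|-|X_j\cap Q_{j-1}|$ of these new members lie in $X_j$. Hence

$$|H\setminus Q_{j-1}|-|H\setminus Q_j|\le|X_j\setminus Q_j|+|X_j\cap Q_{j-1}|.$$

Sum over $j=2,\dots,n$. The resulting terms on the right, together with $|H\setminus Q_n|$ and $|N_1\setminus Q_1|$, count disjoint parts of (5). Thus

$$\mathrm{OPT}-\mathrm{ALG}\ge|N_1\setminus Q_1|+|H\setminus Q_1|.$$

Stage $n$ lies beyond the first round's forecast, so $Q_1$ is independent of $H$. Since $|Q_1\cap J|\le r+|N_1\setminus Q_1|$,

$$\mathbb E|H\setminus Q_1|=r-\tfrac12|Q_1\cap J|\ge\tfrac12\big(r-|N_1\setminus Q_1|\big).$$

The expected loss is therefore at least $r/2\ge m/8$. Moreover, $\mathrm{OPT}\le2Zn$, and $U\le5m/2$ gives $n\le2+5W\Delta/U\le7/\phi$. The relative loss is at least $(1-\rho)\phi/112$.

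**Case 3: $\Delta=0$.** Now $\Psi=0$ and $U=2Z$, so $S_1$ determines the schedule. Give value one to a uniformly random cohort in round $W+2$, and zero to everything else. Every scheduler earns $Z/2$ in expectation, while $\mathrm{OPT}=Z$. ∎

## Appendix C: Proof of Theorem 4

### A. Reduction to One Level and Proof of Part (a)

Let $v,v'$ be independent value vectors, with level sets $A_y=\{u:v(u)>y\}$ and $A_y'$ defined likewise. Put $G(S)=\int_0^\infty\mathbb E\,r_S(A_y)\,dy$.

The myopic cohort $S_{t-1}$ is independent of $v_t$. By (3), $\mathbb E\,v_t(S_t)=\mathbb E\,G(S_{t-1})$ for $t\ge2$, and $\mathbb E\,v_1(S_1)\ge\max_SG(S)$. Two consecutive myopic rounds therefore earn in expectation at least the minimum of $G(S)+G(S')$ over compatible cohorts.

In two consecutive rounds, any schedule earns at most $\int_0^\infty R(A_y,A_y')\,dy$, where

$$R(A,A')=\min\{n(A)+n(A'),\ |A\cup A'|+\Psi\},\qquad n(A)=\min\{|A|,Z\}.$$

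Split the horizon into pairs. For odd $T$, set aside round one, in which the myopic choice is unconstrained. It then suffices to fix compatible cohorts $S,S'$ and a level $y$, write $A=A_y$ and $A'=A_y'$, and compare

$$M=\mathbb E[r_S(A)+r_{S'}(A)]\qquad\text{with}\qquad\mathbb E\,R(A,A').$$

Applying (2) to a subset of $A$ of size $n(A)$ gives

$$M\ge\mathbb E\,n(A)+\mathbb E\min\{|A|,\Psi\}. \tag{6}$$

The right side is at least $(1+\rho)\mathbb E\,n(A)$, and $\mathbb ER\le2\mathbb E\,n(A)$. This proves (a).

### B. Proof of Part (b)

For $\Psi=0$, part (a) suffices, so let $\Psi\ge1$. Write $x=\sqrt\rho$ and $\kappa=(1+x)/2$. Put $p_u=\Pr(u\in A)$, $a=\sum_up_u$ and $q=\sum_up_u^2$. Define

$$\bar r_S=\min\{Z,\ a-(p(S)-\Psi)_+\},\qquad\bar M=\bar r_S+\bar r_{S'},\qquad\bar R=\min\{2Z,\ 2a-(q-\Psi)_+\}.$$

Since $\mathbb E|A\cup A'|=2a-q$, we have $\mathbb ER\le\bar R$.

**Lemma 3.** $\bar M\ge\kappa\bar R$.

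*Proof.* First suppose that one rank equals $Z$, say $\bar r_{S'}=Z$. Then $a\ge Z$. If also $\bar r_S=Z$, we are done. Otherwise $\bar r_S=\Psi+o$, where $o=p(\mathcal U\setminus S)$. Since $2p_u-p_u^2\le1$ on $S$, we have $\bar R\le Z+\Psi+2o$. Hence

$$\bar M=\tfrac12(Z+\Psi+2o)+\tfrac{1+\rho}{4}\,(2Z)\ge\tfrac{3+x^2}{4}\,\bar R\ge\kappa\bar R.$$

In the remaining case, $\bar M=2a-\ell-\ell'$, where $\ell=(p(S)-\Psi)_+$ and $\ell'=(p(S')-\Psi)_+$. It suffices to prove

$$\ell+\ell'\le(1-x)a+\kappa(q-\Psi)_+. \tag{7}$$

Suppose that one term vanishes, say $\ell'=0$. Summing $xp_u\le(x^2+p_u^2)/2$ over $S$ gives $xp(S)\le(\Psi+q)/2$. Thus $p(S)-\Psi\le(1-x)a+(q-\Psi)/2$, and (7) follows.

Suppose that both terms are positive. Let $w_u=\mathbf 1_S(u)+\mathbf 1_{S'}(u)$. The quantity $(w_u-1+x)p_u-\kappa p_u^2$ is at most $0$, $x^2/(4\kappa)$ and $\kappa$ for $w_u=0,1,2$, respectively. With $j=|S\cap S'|$, summation gives

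$$p(S)+p(S')-(1-x)a-\kappa q\le(Z-j)\frac{x^2}{1+x}+j\kappa.$$

The right side increases with $j$. At $j=\Psi$, it equals $\Psi(1-x+\kappa)=\Psi(2-\kappa)$. Subtracting $2\Psi$ gives (7). ∎

The next lemma is a weak form of the correlation gap for uniform matroids [15].

**Lemma 4.** *Let $N$ be a sum of independent Bernoulli variables with mean $\mu\le k$, where $k\ge1$ is an integer. Then $\mathbb E(N-k)_+\le\mu/(2\sqrt k)$.*

*Proof.* In the convex order, $N$ is dominated by a Poisson variable of mean $\mu$. The function $\mu\mapsto\mathbb E(\mathrm{Poi}(\mu)-k)_+$ is convex and vanishes at zero. At $\mu=k$, it equals half the mean absolute deviation, which is at most $\sqrt k/2$. ∎

We finish by distinguishing two cases.

**Case 1: $\min\{a,\Psi\}>2x\min\{a,Z\}$.** Lower the probabilities until their sum is $\min\{a,\Psi\}$, and apply Lemma 4. By monotonicity, the original set satisfies

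$$\mathbb E\min\{|A|,\Psi\}\ge\tfrac12\min\{a,\Psi\}\ge x\,\mathbb E\,n(A).$$

By (6), $M\ge(1+x)\mathbb E\,n(A)\ge\kappa\,\mathbb ER$.

**Case 2: $\min\{a,\Psi\}\le2x\min\{a,Z\}$.** Lower the probabilities until their sum on $S$ is at most $\Psi$ and their total is $\bar r_S$. This cannot increase $\mathbb E\,r_S(A)$. Since $r_S(A)\ge|A|-\operatorname{ex}(A\cap S)-(|A|-Z)_+$, Lemma 4 gives

$$\mathbb E\,r_S(A)\ge\bar r_S-\frac{\min\{a,\Psi\}}{2\sqrt\Psi}-\frac{\bar r_S}{2\sqrt Z}.$$

The same holds for $S'$. Also, $\bar M\ge\min\{a,Z\}$: either one rank is $Z$, or $\bar M=2a-\ell-\ell'\ge a$ because $p(S)+p(S')\le a+\Psi$. Using $x/\sqrt\Psi=1/\sqrt Z$, we obtain

$$M\ge\Big(1-\frac{5}{2\sqrt Z}\Big)\bar M.$$

Lemma 3 now proves (b) for $Z>9$, and the claim is trivial for $Z\le9$.

### C. Proof of Part (c)

Fix disjoint cohorts $A,F_0,F_1$, and let $H_t\subseteq A$ be i.i.d. random sets. The value is $\mathrm L>2$ on $H_t$, $2$ on $A\setminus H_t$, and $1$ elsewhere.

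The myopic scheduler selects $A$ in round one. In round two it selects exactly $\Psi$ members of $A$, so it selects $A$ again in round three, and this pattern continues. Over an even horizon, its mean number of selected clients of value $\mathrm L$ per round is

$$\tfrac12\big(\mathbb E|H_1|+\mathbb E\min\{|H_1|,\Psi\}\big). \tag{8}$$

Consider instead the causal scheduler that takes $H_t$, removes $\operatorname{ex}(H_t\cap H_{t-1})$ members of $H_t\cap H_{t-1}$, and fills the cohort from $F_{t\bmod2}$. Here $H_0=\emptyset$. This gives a valid schedule, for which the corresponding number is at least

$$\mathbb E|H_1|-\mathbb E\operatorname{ex}(H_1\cap H_2). \tag{9}$$

As $\mathrm L\to\infty$, the limit superior of $\mathbb E[\mathrm{MY}]/\mathbb E[\mathrm{ALG}]$ is at most the ratio of (8) to (9), uniformly in even $T$.

For the first claim, let $H_t=A$ with probability $\pi$ and $H_t=\emptyset$ otherwise. The ratio is $(Z+\Psi)/(2(Z-\pi m))$, which tends to $(1+\rho)/2$ as $\pi\to0$.

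For the second claim with $\Psi\ge1$, include each member of $A$ independently with probability $x=\sqrt\rho$. Then $|H_1\cap H_2|$ has mean $\Psi$ and variance at most $\Psi$. The ratio is at most

$$\frac{xZ+\Psi}{2xZ-\sqrt\Psi}=\frac{(1+x)/2}{1-1/(2\sqrt Z)}\le\Big(1+\frac1{\sqrt Z}\Big)\frac{1+x}{2}.$$

For $\Psi=0$, use inclusion probability $\pi$. The ratio is then $1/(2(1-\pi))$, which tends to $1/2$. ∎

## Appendix D: Proof of Theorem 5

### A. Achievability

Let $(S_t^*)$ be an optimal schedule, with ties broken by a fixed order. Let $F_0,F_1$ be disjoint cohorts formed by the $2Z$ clients of least expected contribution to OPT. Draw $\tau$ uniformly from $\{1,\dots,T\}$, independently of the values, and put

$$(v,D)=\big(v_\tau,\ S_\tau^*\setminus(F_0\cup F_1)\big).$$

Then $v$ has the common law of the values, and $T\,\mathbb E\,v(D)\ge(1-2Z/U)\,\mathbb E[\mathrm{OPT}]$. Since $T$ is even, pairing the rounds and using (2) gives

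$$\mathbb E\operatorname{ex}(A\cap D)\le\tfrac12\operatorname{ex}(A)\quad\text{for every fixed set }A. \tag{10}$$

In round $t$, draw $D_t$ from the conditional law of $D$ given $v=v_t$, using fresh randomness. Let $I_t$ consist of its $\min\{\Psi,|D_t|\}$ most valuable members. Starting from $X_0=\emptyset$, we construct sets $X_t\subseteq D_t$ with $|X_t\cap X_{t-1}|\le\Psi$ and the following properties.

1. Given $(v_t,D_t)$, client $u\in D_t$ belongs to $X_t$ with probability $y_u$, where $y_u=1$ on $I_t$ and $y_u=2/3$ elsewhere.
2. $\mathbb E\operatorname{ex}(A\cap X_t)\le\frac13\operatorname{ex}(A)$ for every fixed set $A$.

Assume property 2 for $X_{t-1}$, and condition on $(v_t,D_t)$, which is independent of $X_{t-1}$. The inclusion probabilities attainable by randomized responses to $X_{t-1}$ form a down-closed convex polytope $\mathcal P\subset\mathbb R_{\ge0}^{D_t}$. For weights $w\ge0$ on $D_t$ with level sets $B_s$, formula (3) gives

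$$\max_{z\in\mathcal P}w\cdot z=\int_0^\infty\!\big(|B_s|-\mathbb E\operatorname{ex}(B_s\cap X_{t-1})\big)ds\ge\int_0^\infty\!\big(|B_s|-\tfrac13|B_s\setminus I_t|\big)ds=w\cdot y.$$

A nonnegative point outside $\mathcal P$ would be separated from it by nonnegative weights. Hence $y\in\mathcal P$, and property 1 can be met.

For property 2, keep the conditioning. Let $k=|A\cap I_t|\le\Psi$ and $n=|A\cap(D_t\setminus I_t)|$. The count $N=|A\cap(X_t\setminus I_t)|$ lies in $[0,n]$ and has mean $2n/3$. The function $N\mapsto(k+N-\Psi)_+$ is convex and vanishes at zero. Its mean is therefore at most $\frac23\operatorname{ex}(A\cap D_t)$, and (10) gives property 2.

Complete $X_t$ to a cohort with members of $F_{t\bmod2}$, which adds no overlap. The expected value per round is at least

$$\mathbb E\big[\tfrac23v_t(D_t)+\tfrac13v_t(I_t)\big]\ge\tfrac{2+\rho}{3}\,\mathbb E\,v(D).$$

### B. Converse

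Fix disjoint cohorts $A,F_0,F_1$. Each round is independently *high* with probability $\pi$. The value on $A$ is $1+1/\pi$ in high rounds and $1$ in other rounds, and it is zero outside $A$.

Let $a_t=\mathbb E|S_t\cap A|$ for a causal scheduler, with $a_0=0$. Whether round $t$ is high is independent of $S_{t-1}$. By (1), this round earns at most $a_t+(Z+\Psi-a_{t-1})$ in expectation. Thus $\mathbb E[\mathrm{ALG}]\le T(Z+\Psi)+Z$.

With knowledge of the future, select $A$ in every high round whose predecessor is not high. Also select it in every odd round $t$ for which none of $t-1,t,t+1$ is high. No two of these rounds are adjacent. In all other rounds, select $\Psi$ fixed members of $A$ and fill the cohort from $F_{t\bmod2}$. This schedule shows that

$$\mathbb E[\mathrm{OPT}]\ge T\big[\Psi+\tfrac m2(1-3\pi)+(1-\pi)Z\big].$$

Letting $T\to\infty$ and $\pi\to0$ bounds the ratio by

$$\frac{Z+\Psi}{Z+\Psi+m/2}=\frac{2+2\rho}{3+\rho}.$$

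This completes the proof. ∎
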